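# Misaligned Local Minima of Gaussian Independent Vector Analysis with Many Datasets and Random Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent vector analysis (IVA) is expected to return the sources of all datasets in the same order. The convergence guarantee of PALM-IVA-G, an algorithm for Gaussian IVA, does not say whether this happens. We study the question in the random covariance model used to benchmark that algorithm, with a fixed number $N$ of sources and a growing number $K$ of datasets. Each of the $(N!)^K$ ways to order the separated sources is a critical point of the population cost. We count those that are local minima with curvature bounded away from zero. For $N=2$ they are all asymptotically aligned. For $N=3$ there are $2^{K+o(K)}$ of them, and in general there are $\exp\big(K(\frac12N\log N+O(N))\big)$, roughly the square root of the total. These minima persist when the sample size is at least a constant times $K$, and they attract PALM-IVA-G when its eigenvalue floor is small. Finally, for three sources with zero mean correlation, we prove that the population gradient flow over orthogonal demixing matrices, started at random, stays misaligned with probability bounded away from zero as $K\to\infty$.

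**Index Terms.** IVA, blind source separation, permutation problem, local minima, random matrices.

## I. Introduction

Joint blind source separation extracts latent sources from $K$ related datasets, each a linear mixture of $N$ sources. If the datasets are processed one at a time, their sources come out in unrelated orders and must be matched afterwards. *Independent vector analysis* (IVA) [2] was designed to avoid that step. It groups corresponding sources into *source component vectors* (SCVs) and minimizes the dependence between SCVs. Automatic alignment is one of the main reasons given for using it [1], [5], [6].

The Gaussian version, IVA-G [3], uses only second-order statistics. Its identifiability conditions, its Cramér–Rao bound and the local stability of the correct solution are known [3], [4]. Cosserat, Gabrielson, Chouzenoux, Pesquet and Adali [1] introduced the algorithm PALM-IVA-G, proved convergence to a critical point, and observed good separation on a family of random SCV covariances. One may hope that, for such unstructured covariances, descent cannot stop at a wrong alignment.

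Wrong alignments have been seen in related settings. Block permutations occur in frequency-domain IVA [7], whose stability was analyzed in [8], and combinatorial moves are used in [9] to escape local minima. We know of no earlier work that identifies or counts the stable alignments of IVA-G as $K$ grows, or bounds the probability of reaching one. In the model of [1] the datasets are exchangeable, so no cluster or weak link explains a failure.

We make three contributions, all for that model with $N$ fixed and $K\to\infty$.

First, we show that the Hessian at an alignment reduces to an $N\times N$ assignment problem shared by all datasets. The alignment is stable if every exchange of two sources makes the assignment strictly worse. When the mean correlation is zero, this condition is also necessary, apart from ties.

Second, we count the alignments whose curvature is bounded away from zero. Misalignment of a positive fraction of the datasets is possible exactly when $N\ge3$. For large $N$ the count is the square root of the total, to leading order in the exponent, and some stable alignments have accuracy $N^{-1+o(1)}$, where guessing gives $1/N$. The combinatorial input comes from reverse-free sets of permutations [10], [11] and progression-free sets [12].

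Third, we show that these points affect algorithms. They persist with $V\ge CK$ samples and locally attract PALM-IVA-G, provided its eigenvalue floor is small. For $N=3$ and zero mean correlation, randomly initialized orthogonal gradient flow on the population cost fails with a probability that does not vanish as $K$ grows.

Section II states the problem. Section III gives the stability criterion, Section IV the count, and Section V the convergence results. Section VI concludes. The longer proofs are in the appendices.

## II. The IVA-G Problem

### A. Notation

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm S}$ for the spectral norm, and $\circ$ for the entrywise product. Submatrices are denoted $\Sigma[S,S']$ and $\Sigma[S]=\Sigma[S,S]$. The conditional covariance is
$$\Sigma[S|S']=\Sigma[S]-\Sigma[S,S']\Sigma[S']^{-1}\Sigma[S',S],\qquad \Sigma[S|\emptyset]=\Sigma[S].$$
"With high probability" (w.h.p.) means with probability tending to one as $K\to\infty$. Positive constants $c,C$ may depend on fixed parameters, including $N$, but not on $K$ or $V$.

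We use standard Gaussian concentration, net and chaining bounds [19]. We also use that an $L$-Lipschitz function on $SO(d)$ deviates from its mean by $u$ with probability at most $2e^{-cdu^2/L^2}$ [20].

### B. IVA-G cost function

We observe $V$ independent samples of $x^{[k]}=A^{[k]}s^{[k]}\in\mathbb R^N$, $1\le k\le K$, with $A^{[k]}$ invertible. The SCVs $s_m=(s_m^{[k]})_k$ are independent with laws $\mathcal N(0,\Sigma_m)$.

For demixing matrices $W^{[k]}$, put $G^{[k]}=W^{[k]}A^{[k]}$. Let $G_n\in\mathbb R^{K\times NK}$ map the stacked sources to the $n$th estimated SCV. Let $R$ and $\widehat R$ be the true and empirical covariances of the stacked sources. Up to a constant, the IVA-G cost is
$$\widehat J(G)=\frac12\sum_n\log\det\widehat\Gamma_n-\sum_k\log|\det G^{[k]}|,\qquad \widehat\Gamma_n=G_n\widehat RG_n^\top .$$
The population cost $J$ has $R$ in place of $\widehat R$. Both are invariant under rescaling of any row of any $G^{[k]}$.

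PALM-IVA-G alternates proximal gradient steps in the demixing matrices and in precision matrices $C_n\succeq\epsilon I$, with stepsize parameters $\gamma_W\in(0,1)$ and $\gamma_C\in(0,2)$. For $\alpha>0$, its cost is
$$J^{\rm Reg}=\frac12\sum_n\Big(\operatorname{tr}(C_n\widehat\Gamma_n)-\log\det C_n+\alpha\|\operatorname{diag}C_n-\mathbf 1\|^2\Big)-\sum_k\log|\det W^{[k]}| .$$

### C. Generative model

The benchmark of [1] is
$$\Sigma_m=\rho_m\mathbf 1\mathbf 1^\top+\frac{\lambda}{K'}Q_mQ_m^\top+\eta_mI,\qquad \eta_m=1-\rho_m-\lambda,\quad K'=K+10 .$$
We draw the standard Gaussian matrices $Q_m\in\mathbb R^{K\times K'}$ independently for each source. The parameters $\rho_m\ge0$, $\lambda>0$ and $\eta_m>0$ are fixed. After rescaling the sources, we may and do assume
$$\Sigma_m=\Sigma_m^0+\beta_m\mathbf 1\mathbf 1^\top,\qquad \Sigma^0_m=I+\frac{\kappa_m}{K'}Q_mQ_m^\top, \tag{1}$$
where $\kappa_m=\lambda/\eta_m$ and $\beta_m=\rho_m/\eta_m$. W.h.p. $\|Q_m\|_{\rm S}\le3\sqrt{K'}$, so that $I\preceq\Sigma_m^0\preceq CI$.

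### D. Alignments

An *alignment* is a tuple $\pi=(\pi_1,\dots,\pi_K)$ of permutations. We identify it with the point at which row $n$ of $G^{[k]}$ is the basis vector $e_{\pi_k(n)}$. Every dataset is then perfectly separated. The alignment is *correct* if all the $\pi_k$ are equal. Put
$$S_{nm}=\{k:\pi_k(n)=m\},\qquad M(\pi)_{nm}=|S_{nm}|/K .$$
By Fischer's determinant inequality, an incorrect alignment almost surely has larger cost $J$ than a correct one.

Quality is measured by the usual score, with $\bar g_{nm}=\sum_k|G^{[k]}_{nm}|$:
$${\rm jISI}=\frac1{2N(N-1)}\Big[\sum_n\Big(\frac{\sum_m\bar g_{nm}}{\max_m\bar g_{nm}}-1\Big)+\sum_m\Big(\frac{\sum_n\bar g_{nm}}{\max_n\bar g_{nm}}-1\Big)\Big].$$
It lies in $[0,1]$ and vanishes at correct alignments.

Near $\pi$ we remove the scaling ambiguity by writing row $n$ of $G^{[k]}$ as
$$e_m+\sum_{j\ne m}x^k_{mj}e_j,\qquad m=\pi_k(n). \tag{2}$$
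We call $\pi$ *$\gamma$-stable* if the Hessian of $J$ at $x=0$ is at least $\gamma I$.

## III. Stability of Alignments

Write $x_{mj}=(x^k_{mj})_k$ and $B_{nmj}=\Sigma_j[S_{nm},S_{nj}]\,\Sigma_j[S_{nj}]^{-1}$.

**Lemma 1.** *For arbitrary positive definite $\Sigma_m$, every alignment is a critical point of $J$. Its Hessian is the quadratic form*
$$\begin{aligned}\sum_{m\ne j}\Big\{\langle x_{mj},x_{jm}\rangle&+\sum_n x_{mj}[S_{nm}]^\top\big(\Sigma_m[S_{nm}]^{-1}\circ\Sigma_j[S_{nm}|S_{nj}]\big)x_{mj}[S_{nm}]\\&-\sum_n x_{mj}[S_{nm}]^\top\big(B_{nmj}\circ B_{njm}^\top\big)x_{jm}[S_{nj}]\Big\}.\end{aligned}$$

*Proof.* See Appendix A.

For $p\in[0,1]$, let $v_m(p)$ be the unique root $v>1$ of
$$\frac{v-1}{\kappa_m}+p\Big(1-\frac1v\Big)=1. \tag{3}$$
This function is continuous and strictly decreasing. For $p>0$, it is the limiting variance of source $m$ in one dataset, given the same source in a fraction $p$ of the others.

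**Lemma 2.** *Fix $\delta>0$ and $m\ne j$. Let $S,S'$ be deterministic disjoint sets of sizes $pK$ and $p'K$, where $p\ge\delta$ and either $p'=0$ or $p'\ge\delta$. In spectral norm and in probability, uniformly in these sets,*
$$\Sigma_m[S]^{-1}\circ\Sigma_j[S|S']=\frac{v_j(p')}{v_m(p)}I+\mathbb 1_{\{S'=\emptyset\}}\beta_j\Sigma_m[S]^{-1}+o(1), \tag{4}$$
$$\big(\Sigma_j[S,S']\Sigma_j[S']^{-1}\big)\circ\big(\Sigma_m[S]^{-1}\Sigma_m[S,S']\big)=o(1). \tag{5}$$
*Moreover, for each $\xi>0$, w.h.p. the following holds simultaneously for all $S$ with $|S|\ge\delta K$: all but $\xi K$ indices $k$ satisfy*
$$\big|\Sigma_m[k\,|\,S\setminus\{k\}]-v_m(|S|/K)\big|\le\xi. \tag{6}$$

*Proof.* See Appendix B.

Given a doubly stochastic matrix $M$, let $\ell_{nm}=\log v_m(M_{nm})$ be the cost of assigning source $m$ to output $n$. Exchanging the values of a permutation $\sigma$ at $n\ne n'$ changes its total cost by
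$$\Delta_M(\sigma;n,n')=\ell_{n\sigma(n')}+\ell_{n'\sigma(n)}-\ell_{n\sigma(n)}-\ell_{n'\sigma(n')} .$$

**Theorem 1 (Stability criterion).** *Consider deterministic alignments with $M(\pi)\to M$, such that $S_{nm}=\emptyset$ whenever $M_{nm}=0$.*

1. *If $\Delta_M(\pi_k;n,n')>0$ for all $k$ and $n\ne n'$, then $\pi$ is $\gamma$-stable w.h.p. Here $\gamma>0$ depends only on $M$ and the model parameters.*
2. *Suppose $\Delta_M(\pi_k;n,n')<0$ for some $k,n,n'$. Suppose also that either all $\rho_m$ vanish, or $M_{n\pi_k(n')}M_{n'\pi_k(n)}>0$. Then the Hessian has a negative eigenvalue w.h.p.*

*Proof.* By Lemmas 1 and 2, the Hessian is the sum of a block diagonal matrix, a positive semidefinite matrix coming from the $\beta_j$, and an error of spectral norm $o(1)$. For $m=\pi_k(n)$ and $j=\pi_k(n')$, the block acting on $(x^k_{mj},x^k_{jm})$ is
$$\begin{pmatrix}v_j(M_{nj})/v_m(M_{nm})&1\\1&v_m(M_{n'm})/v_j(M_{n'j})\end{pmatrix}.$$
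Its determinant is $e^{\Delta_M(\pi_k;n,n')}-1$. Only finitely many different blocks occur, which gives part 1. Under the assumptions of part 2, the semidefinite term vanishes on these two coordinates, and the block is indefinite. ∎

For example, let $N=3$. Give half the datasets the identity and the other half a cyclic shift. Every exchange moves one source to an output in which it is otherwise absent, and leaves the cost of the other source unchanged. This alignment is therefore stable w.h.p., although its jISI tends to $1/2$.

## IV. Number of Stable Alignments

Let $\mathcal N_\gamma$ be the number of $\gamma$-stable alignments.

**Theorem 2 (Count).** *There is an absolute constant $C_0$ with the following property. For every $N\ge2$ and every choice of model parameters, there is $\gamma_0>0$ such that, for each fixed $\gamma\in(0,\gamma_0]$, the following hold w.h.p.*

1. *If $N=2$, every $\gamma$-stable alignment uses a single permutation on all but $o(K)$ datasets.*
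2. *If $N\ge3$, at least $2^{K-o(K)}$ alignments are $\gamma$-stable and have $\max_{n,m}M(\pi)_{nm}\le\frac12+o(1)$. If $N=3$, then $\mathcal N_\gamma=2^{K+o(K)}$.*
3. *For every $N$,*
$$\Big|\frac1K\log\mathcal N_\gamma-\frac12N\log N\Big|\le C_0N .$$
4. *Some $\gamma$-stable alignment has $\max_{n,m}M(\pi)_{nm}\le N^{-1}e^{C_0\sqrt{\log N}}$.*

*Proof.* See Appendix C.

In part 4, for large $N$, no estimated SCV contains the same source in more than a fraction $N^{-1+o(1)}$ of the datasets. Random permutations give the fraction $1/N$.

## V. Convergence Results

### A. Finite samples and PALM-IVA-G

**Theorem 3 (Persistence and attraction).** *Fix $\gamma>0$ and the parameters $\alpha,\gamma_W,\gamma_C$. There are constants $C_1,C_2,c_1$ such that, if $V\ge C_1K$, the following hold w.h.p. simultaneously for all $\gamma$-stable alignments.*

1. *In the coordinates (2), $\widehat J$ has a nondegenerate local minimizer with $\|x\|\le C_2\sqrt{K/V}\le1/4$.*
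2. *If $\epsilon\le c_1/K$, this point gives a strict local minimizer of $J^{\rm Reg}$, after rescaling its rows. The iterates of PALM-IVA-G converge to it from every initialization in a neighborhood.*

*Proof.* See Appendix D.

Distinct alignments give distinct minimizers. Thus the lower bounds of Theorem 2 also count attractors of PALM-IVA-G, however large the sample is.

### B. Random initialization

Many local minima could still have negligible basins. The next result rules this out in the smallest case.

**Theorem 4 (Failure from a random start).** *Let $N=3$, $\rho_1=\rho_2=\rho_3=0$ and $\lambda\in(0,1)$. Whiten each dataset with its true covariance. Run the Riemannian gradient flow of $J$ over orthogonal demixing matrices, from independent Haar initial values. For every $\delta_0>0$ there is $p_0>0$ such that, for all large $K$,*
$$\mathbb P\Big(\limsup_{t\to\infty}\big|{\rm jISI}(t)-\tfrac12\big|\le\delta_0\Big)\ge p_0 .$$
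*The probability is over the covariances and the initialization.*

*Proof.* See Appendices E and F.

At a random start, the shared assignment problem is flat up to fluctuations of order $K^{-1/2}$. These grow at the same rate in every direction, so their initial direction is preserved. Some directions lead half the datasets to each of the two 3-cycles, where they are trapped.

## VI. Conclusion

In the benchmark model with at least three sources, IVA-G has exponentially many stable solutions that separate every dataset and match the sources wrongly. Convergence to a critical point, or even to a nondegenerate local minimum, therefore does not guarantee alignment. The reason is that local curvature tests only exchanges of two sources and cannot detect longer cycles.

Our results are asymptotic and do not contradict the experiments of [1], where $K\le20$. The count excludes minima whose curvature vanishes with $K$ and minima that do not separate. Extending Theorem 4 to more sources, to $\rho_m>0$, or to the PALM-IVA-G iteration itself remains open.

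## Appendix A: Proof of Lemma 1

Partition $\Gamma_n=G_nRG_n^\top$ according to the sets $S_{nm}$. Let $S=S_{nm}$ and $S'=S_{nj}$, and let $D_{mj}$ be the diagonal matrix of $x_{mj}[S_{nm}]$. Then
$$\Gamma_n[S]=\Sigma_m[S]+\sum_{i\ne m}D_{mi}\Sigma_i[S]D_{mi},$$
$$\Gamma_n[S,S']=D_{mj}\Sigma_j[S,S']+\Sigma_m[S,S']D_{jm}+O(\|x\|^2).$$
At $x=0$ the matrix is block diagonal, and its first-order variation is off the diagonal blocks. Hence $\log\det\Gamma_n$ has no linear term.

Put $P=\Sigma_m[S]^{-1}$ and $P'=\Sigma_j[S']^{-1}$. The pair $\{m,j\}$ contributes the quadratic term
$$\operatorname{tr}(PD_{mj}\Sigma_j[S]D_{mj})+\operatorname{tr}(P'D_{jm}\Sigma_m[S']D_{jm})-\big\|P^{1/2}(D_{mj}\Sigma_j[S,S']+\Sigma_m[S,S']D_{jm})P'^{1/2}\big\|^2 .$$
Expand the square. Its two pure terms turn the covariances in the traces into conditional covariances. Its cross term contributes $-2\operatorname{tr}(D_{mj}B_{nmj}D_{jm}B_{njm})$. Finally,
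$$-\log|\det G^{[k]}|=\tfrac12\sum_{m\ne j}x^k_{mj}x^k_{jm}+O(\|x\|^3).$$
Summing gives the formula. ∎

## Appendix B: Proof of Lemma 2

**Diagonal entries.** We first treat $\Sigma^0$ and drop the source index. Let $q_k$ be the rows of $Q$, and let $Q_S$ consist of the rows in $S$. Put
$$\Phi_S=(I+\kappa Q_S^\top Q_S/K')^{-1},\qquad t_S=\operatorname{tr}\Phi_S/K' .$$
For $k\notin S$, Woodbury's identity gives $\Sigma^0[k|S]=1+\kappa q_k^\top\Phi_Sq_k/K'$. Removing one index changes $t_S$ by at most $1/K'$. Concentration of Gaussian quadratic forms therefore yields
$$\max_k\big|\Sigma^0[k|S\setminus\{k\}]-1-\kappa t_S\big|\to0$$
in probability, uniformly in $S$.

The diagonal entries of $\Sigma^0[S]^{-1}$ are the reciprocals of these conditional variances. The identity $K'-\operatorname{tr}\Phi_S=|S|-\operatorname{tr}\Sigma^0[S]^{-1}$ now shows that $1+\kappa t_S$ solves (3) up to $o(1)$. Thus $1+\kappa t_S=v(|S|/K)+o(1)$.

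**Off-diagonal entries.** Put $B^0=\Sigma^0[S,S']\Sigma^0[S']^{-1}$. Rotating the rows of $Q_S$ preserves the law of $Q$. It conjugates $\Sigma^0[S]^{-1}$ and $\Sigma^0[S|S']$, and multiplies $B^0$ on the left. All three matrices have bounded spectral norm. By concentration on $SO(|S|)$, the off-diagonal entries of the first two and all entries of $B^0$ are w.h.p. at most $a=C\sqrt{(\log K)/K}$.

Let $(F,F')$ be either of the following pairs:

- the off-diagonal part of $\Sigma_m^0[S]^{-1}$, and $\Sigma_j^0[S|S']$;
- $\Sigma_m^0[S]^{-1}\Sigma_m^0[S,S']$ and $B^0_j$.

In both cases the matrices are independent, and the entries of $F$ are at most $a$. For unit vectors $y,z$,
$$y^\top(F\circ F')z=\langle\operatorname{Diag}(y)F\operatorname{Diag}(z),F'\rangle,\qquad \|\operatorname{Diag}(y)F\operatorname{Diag}(z)\|\le a .$$
As a function of a random rotation applied to $F'$, this expression is centered and $Ca$-Lipschitz. A union bound over two nets of size at most $9^K$ gives $\|F\circ F'\|_{\rm S}\le Ca$ w.h.p. This proves (4) and (5) when the $\beta_m$ vanish.

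**The rank-one term.** For $|S|\ge\delta K$, put $h_S=(\beta^{-1}+\mathbf 1^\top\Sigma^0[S]^{-1}\mathbf 1)^{-1/2}$, with $h_S=0$ if $\beta=0$. Then $h_S=O(K^{-1/2})$. Define
$$u_S=h_S\Sigma^0[S]^{-1}\mathbf 1,\qquad w=h_{S'}(\mathbf 1-B^0\mathbf 1)\quad(S'\neq\emptyset).$$
The Sherman–Morrison formula gives
$$\Sigma[S]^{-1}=\Sigma^0[S]^{-1}-u_Su_S^\top,\quad \Sigma[S|S']=\Sigma^0[S|S']+ww^\top,\quad \Sigma[S,S']\Sigma[S']^{-1}=B^0+wu_{S'}^\top. \tag{7}$$
These vectors have bounded norms, and their laws are invariant under rotations fixing $\mathbf 1$. Their largest entries thus tend to zero in probability. Since $\|(wu^\top)\circ F\|_{\rm S}\le\|w\|_\infty\|u\|_\infty\|F\|_{\rm S}$, they do not affect (4) or (5). If $S'=\emptyset$, the term $\beta_j\mathbf 1\mathbf 1^\top$ of $\Sigma_j[S]$ contributes exactly $\beta_j\Sigma_m[S]^{-1}$.

**Uniformity in $S$.** Replace $Q$ by its Euclidean projection onto the convex set $\{\|Q\|_{\rm S}\le3\sqrt{K'}\}$. W.h.p. this changes nothing. The sum of any subset of the diagonal entries of $\Sigma^0[S]^{-1}$, or of $\Sigma^0[S^c|S]$, is then a $C$-Lipschitz function of Gaussian variables.

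By the first step, its mean is within $o(K)$ of the sum of the limiting values. It deviates from its mean by $\xi^2K/2$ with probability at most $2e^{-c\xi^4K^2}$. There are at most $2\cdot4^K$ such sums. Hence w.h.p., for every $S$, at most $4\xi K$ entries differ from their limits by more than $\xi$.

The vectors in (7) have bounded norms, also when the target set is $S^c$. So the rank-one term changes only a bounded number of entries by more than $\xi$. Decreasing $\xi$ gives (6). ∎

## Appendix C: Proof of Theorem 2

We use three published results.

- The set $\{0,\dots,h\}$ contains a subset without nontrivial three-term arithmetic progressions of size at least $he^{-C\sqrt{\log h}}$ [12]. It also contains a Sidon set, that is, a set with distinct pairwise sums, of size at least $c\sqrt h$ [13].
- An $i$-regular bipartite multigraph with $N$ vertices on each side has at least $i^NN!/N^N\ge(i/e)^N$ perfect matchings [14].
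- Two permutations are *reversed* if $\sigma(n)=\sigma'(n')$ and $\sigma(n')=\sigma'(n)$ for some $n\ne n'$. A set of permutations of $N$ letters with no reversed pair has size at most $\exp(\frac12N\log N+CN)$ [11].

The constants in these statements are absolute. The use of matchings in a graph without 4-cycles follows the lower bound in [11].

**Lower bounds.** Index sources and outputs by $\mathbb Z_N$. Let $D$ be a set of $d$ integers in $[0,N/2)$. Put $M_{nm}=1/d$ if $m-n\in D$, and $M_{nm}=0$ otherwise.

Let $\sigma$ be a permutation supported by $M$. Since each $v_m$ is strictly decreasing, $\Delta_M(\sigma;n,n')>0$ unless both $M_{n\sigma(n')}$ and $M_{n'\sigma(n)}$ are positive. Theorem 1 holds for every sequence of alignments with the given proportions. By Markov's inequality, w.h.p. at least half of each family below is therefore $\gamma_0$-stable.

First let $D$ be progression-free, and use the shifts $\sigma(n)=n+i$, $i\in D$, in proportions as equal as possible. If both cross entries were positive, the two residues $i\pm(n'-n)$ would lie in $D$. Because $D\subset[0,N/2)$, they would form a nontrivial integer progression with $i$. So the criterion holds. The choice $D=\{0,1\}$ gives $\binom K{\lfloor K/2\rfloor}$ alignments for every $N\ge3$. Behrend's set gives part 4.

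Next let $D$ be a Sidon set with $d\ge c\sqrt N$. The support graph of $M$ has no 4-cycle, so all its perfect matchings satisfy the criterion. Let $h=\lfloor K/d\rfloor$ and take $h$ labeled copies of each edge. Removing perfect matchings one at a time gives at least $((dh)!)^Ne^{-Ndh}$ ordered decompositions. Forgetting the labels divides this number by $(h!)^{dN}$. Assign a fixed matching to the remaining datasets. We obtain at least
$$\exp\big(KN(\log d-1)-o(K)\big)$$
alignments, which proves the lower bound in part 3.

**Upper bounds.** Fix a small $\delta>0$. Choose $\xi<\delta/N^2$, small also in terms of $\gamma$, and work on the event (6). Let $\pi$ be any $\gamma$-stable alignment. Let $\mathcal P$ be the set of permutations that it uses at least $\delta K$ times.

For each $\sigma\in\mathcal P$, choose $k$ with $\pi_k=\sigma$ such that (6) holds for every pair $(\Sigma_m,S_{nm})$ with $|S_{nm}|\ge\delta K$. Let $m=\sigma(n)$ and $j=\sigma(n')$. By Lemma 1, the principal minor on $(x^k_{mj},x^k_{jm})$ is exactly
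$$\frac{\Sigma_j[k|S_{nj}]\;\Sigma_m[k|S_{n'm}]}{\Sigma_m[k|S_{nm}\setminus\{k\}]\;\Sigma_j[k|S_{n'j}\setminus\{k\}]}-1 .$$
It is at least $\gamma^2$. Consequently
$$\Delta_{M(\pi)}(\sigma;n,n')>0\quad\text{whenever}\quad |S_{nj}|,\,|S_{n'm}|\ge\delta K. \tag{8}$$

If $\sigma,\sigma'\in\mathcal P$ were reversed at $n,n'$, then (8) would apply to both. Their values of $\Delta$ are opposite, so this is impossible. Thus $\mathcal P$ has no reversed pair.

For $N=2$ this forces $|\mathcal P|=1$. For $N=3$, it forces all members of $\mathcal P$ to have the same parity. If there were three, all nine sets $S_{nm}$ would be large. The nine quantities in (8) would then be positive, but their sum is zero. Hence $|\mathcal P|\le2$.

At most $N!\delta K$ datasets use a permutation outside $\mathcal P$. Choosing these datasets and their permutations contributes $e^{O(K\delta\log(1/\delta))}$, and there are finitely many choices of $\mathcal P$. Therefore
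$$K^{-1}\log\mathcal N_\gamma\le\log\max|\mathcal P|+O(\delta\log(1/\delta))+o(1).$$
Let $\delta\to0$, and use [11] for general $N$. ∎

## Appendix D: Proof of Theorem 3

**Existence.** Write $R^{-1/2}\widehat RR^{-1/2}=\Omega=\Xi\Xi^\top/V$, with $\Xi$ standard Gaussian. W.h.p. $\|\Omega-I\|_{\rm S}\le C\sqrt{K/V}$. For a given alignment, put
$$F_n(x)=R^{1/2}G_n(x)^\top\Gamma_n(0)^{-1/2}=U_n+L_n(x).$$
Here $U_n$ has orthonormal columns and $L_n$ is linear. Since $R\succeq I$ and its diagonal is bounded, $\|L_n(x)\|\le C\|x\|$. Up to a constant,
$$\widehat J(x)=\tfrac12\sum_n\log\det(F_n^\top\Omega F_n)-\sum_k\log|\det G^{[k]}(x)| .$$

Every term of its second derivative is a trace with two factors linear in the direction. The other factors are bounded and Lipschitz in spectral norm near $(x,\Omega)=(0,I)$. Hence
$$\|\nabla^2\widehat J(x)-\nabla^2J(0)\|_{\rm S}\le C(\|x\|+\|\Omega-I\|_{\rm S}).$$
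For $C_1$ large, $\widehat J$ is thus $\gamma/2$-strongly convex on a ball whose radius does not depend on $K$ or on the stable alignment.

Since $\nabla J(0)=0$, the derivative of $\widehat J$ at zero is $x\mapsto\sum_n\langle L_n(x),Z_n\rangle$, where
$$Z_n=(I-U_nU_n^\top)\,\Omega U_n(U_n^\top\Omega U_n)^{-1}.$$
Conditionally on $U_n^\top\Xi$, the matrix $Z_n$ is centered Gaussian. Its covariance is at most $(2/V)I$ when $U_n^\top\Omega U_n\succeq I/2$. The vector $x$ has fewer than $N^2K$ coordinates. A Gaussian tail bound and a union bound over the $(N!)^K$ alignments therefore give $\|\nabla\widehat J(0)\|\le C\sqrt{K/V}$ for all of them w.h.p. Strong convexity proves part 1.

**Attraction.** At this minimizer set $C_n=\widehat\Gamma_n^{-1}$, and rescale the rows so that $\operatorname{diag}C_n=\mathbf 1$. Before rescaling, the spectrum of $\widehat\Gamma_n$ lies in $[c,CK]$. Hence afterwards $C_n\succeq(c/K)I$, and the floor is inactive if $c_1$ is small.

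For fixed $W$, the unpenalized cost is uniquely minimized at $C_n=\widehat\Gamma_n^{-1}$, with value $\widehat J$ plus a constant. The penalty fixes the scales. Our point is thus a strict local minimizer of $J^{\rm Reg}$. It is also an isolated critical point. Indeed, differentiating along rescalings forces $\operatorname{diag}C_n=\mathbf 1$ at any nearby critical point, and then $C_n=\widehat\Gamma_n^{-1}$ and $\nabla\widehat J=0$.

The $C$-step is a convex proximal step, so it fixes this point and is continuous. The $W$-step needs a check, because its proximity operator is nonconvex. Let $\widehat R_x^{kk}$ be the empirical covariance of dataset $k$. At our point, the stepsize $\theta$ of [1] satisfies $\theta\le\gamma_W/\|\widehat R_x^{kk}\|_{\rm S}$.

The matrix $W^{[k]}\widehat R_x^{kk}W^{[k]\top}$ has diagonal entries at least one and correlations $O(\sqrt{K/V})$. For $C_1$ large it exceeds $\gamma_WI$. So every singular value $\varsigma$ of $W^{[k]}$ satisfies $\varsigma^2>\theta$.

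The gradient step produces $W^{[k]}-\theta(W^{[k]})^{-\top}$, with singular values $\varsigma-\theta/\varsigma>0$. The proximity operator applies $u\mapsto(u+\sqrt{u^2+4\theta})/2$ to them, and so returns $W^{[k]}$. It is continuous at nonsingular matrices.

Neither step increases the cost [1], [18]. Take a closed ball in which our point is the only critical point and the unique minimizer. Take a smaller ball that both steps map into the first. A sufficiently low sublevel set in the first ball lies in the second, and is therefore invariant. Iterates started there are bounded and converge to a critical point [1], [18], which must be ours. ∎

## Appendix E: Mean-Field Approximation

In this appendix and the next, $N=3$, $\beta_m=0$ and $\kappa_m=\kappa$. Let $O^k\in O(3)$ be the demixing matrix in the coordinates of the unit-variance sources. The $O^k$ are initially independent and Haar distributed. Put
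$$d(O,O')^2=K^{-1}\sum_k\|O^k-O'^k\|^2,$$
and write $W_1$ for the Wasserstein distance.

For a positive $3\times3$ matrix $T$ and a law $\mu$ on matrices with unit rows, define
$$\varphi_T(O)=\frac12\sum_n\log\Big(1+\kappa\sum_mT_{nm}O_{nm}^2\Big),\qquad \mathcal F(T,\mu)=\int\varphi_T\,d\mu+\frac12\sum_{n,m}(T_{nm}-\log T_{nm}).$$
This is a deterministic equivalent of the kind studied in [15]. In the variables $\log T_{nm}$, the function $\mathcal F$ is convex, and strongly convex on compact sets uniformly in $\mu$. Its minimizer $T[\mu]$ solves
$$T_{nm}-1+\int\frac{\kappa T_{nm}O_{nm}^2}{1+\kappa\sum_jT_{nj}O_{nj}^2}\,d\mu=0. \tag{9}$$

The entries of $T[\mu]$ lie in $[1/(1+\kappa),1]$. Any $T\in(0,1]^{3\times3}$ with small residual in (9) also has entries bounded below. Strong convexity thus bounds $\|T-T[\mu]\|$ by a constant times the residual. In particular, $T[\mu]$ is Lipschitz for $W_1$.

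We write $T[O]$ when $\mu$ is the empirical law of $O^1,\dots,O^K$. Let $f(\cdot,T)=-\operatorname{grad}\varphi_T$ on $O(3)$.

**Lemma 3.** *Write the gradient flow as $\dot O^k=f(O^k,T[O])+e_k(O)$. Let $\Pi$ be a tuple of signed permutation matrices independent of the $Q_m$. W.h.p., simultaneously for all $O$,*
$$\sum_k\|e_k(O)\|^2\le C,\qquad \max_k\|e_k(O)\|\le C\,d(O,\Pi)^{1/2}+o(1). \tag{10}$$

*Proof.* Consider one output, with unit rows $g=(g^k)_k$. Let $t(g)$ be the corresponding row of the solution of (9). Let $Y=Y(g)$ have rows
$$y_k=\sqrt{\kappa/K'}\,(g^k_1q_{1k},\,g^k_2q_{2k},\,g^k_3q_{3k}),$$
where $q_{mk}$ is row $k$ of $Q_m$. This output contributes $h(g)=\frac12\log\det(I+Y^\top Y)$ to the cost.

Put $\Phi=(I+Y^\top Y)^{-1}$, and define $\Phi_k$ in the same way with row $k$ removed. The determinant lemma gives
$$\nabla_kh=\frac{\kappa\Theta_kg^k}{1+\kappa g^{k\top}\Theta_kg^k},\qquad (\Theta_k)_{mj}=\frac{q_{mk}^\top(\Phi_k)_{mj}\,q_{jk}}{K'} . \tag{11}$$
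The mean-field gradient is obtained by replacing $\Theta_k$ with $\operatorname{Diag}t(g)$.

*Fixed $g$.* Let $\tau_m=\operatorname{tr}\Phi_{mm}/K'$. The variance bound for Gaussian quadratic forms and a rank-one comparison give $\Theta_k=\operatorname{Diag}\tau+O(K^{-1/2})$ in $L^2$. Taking the trace of block $m$ in $\Phi(I+Y^\top Y)=I$ gives
$$\tau_m-1+\frac1{K'}\sum_kg^k_m(\nabla_kh)_m=0 .$$
So $\tau$ solves (9) up to $O(K^{-1/2})$ in $L^2$, and $\tau-t(g)$ has the same order. The total squared error in the gradient therefore has bounded expectation, uniformly in $g$.

*All $g$.* Project the $Q_m$ as in Appendix B. This changes expectations by exponentially small amounts. For $\|z\|\le1$, consider
$$X(g,z)=\langle z,\nabla h(g)\rangle=\operatorname{tr}\big(\Phi Y(g)^\top Y(z)\big).$$
We have $\|Y(z)\|\le C\|z\|$ and $\|Y(g)-Y(g')\|_{\rm S}\le C\|g-g'\|_\infty$. A variation $\dot Q$ changes $Y(g)$ by at most $C\|g\|_\infty\|\dot Q\|/\sqrt K$ in Frobenius norm. It changes $Y(z)$ by at most $C\|z\|\|\dot Q\|/\sqrt K$ in nuclear norm.

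By the product rule, $X(g,z)-X(g',z')$ is Lipschitz in the Gaussian variables with constant
$$CK^{-1/2}\big(\|g-g'\|_\infty+\|z-z'\|\big).$$
For the metric in parentheses, the index set has covering numbers at most $(C/u)^{6K}$ at scale $u$. Dudley's inequality, in its tail form, gives $\sup|X-\mathbb EX|\le C$ w.h.p. This proves the first bound for $h$.

*Individual datasets.* Let $g^\Pi$ denote the rows given by $\Pi$. At this fixed point, concentration of quadratic forms gives $\max_k\|\Theta_k-\operatorname{Diag}t(g^\Pi)\|=o(1)$ w.h.p.

Fix $k,m$, and omit row $k$ from $Y$ and $Y_\Pi=Y(g^\Pi)$. Let $q\in\mathbb R^{3K'}$ equal $q_{mk}/\sqrt{K'}$ in block $m$ and zero elsewhere. With $w=\Phi_k(g^\Pi)q$,
$$\Phi_k(g)q-w=-\Phi_k(g)\big[Y^\top(Y-Y_\Pi)+(Y-Y_\Pi)^\top Y_\Pi\big]w .$$
Let $z_j=(q_{jl}^\top w_j/\sqrt{K'})_{l\ne k}$. By Hölder's inequality, the right side has norm at most $C\|g-g^\Pi\|_4\max_j\|z_j\|_4$.

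Conditionally on the other rows, $z_j$ is Gaussian with covariance at most $(C/K)I$. Thus $\|z_j\|_4\le CK^{-1/4}$ except with probability $e^{-c\sqrt K}$. These vectors do not depend on $g$, so a union bound gives, for all $k$ and $g$,
$$\|\Theta_k(g)-\Theta_k(g^\Pi)\|\le C\big(K^{-1}\|g-g^\Pi\|^2\big)^{1/4}.$$
Together with (11) and the Lipschitz property of $t$, this proves the second bound for $h$.

*Whitening.* Up to row scaling, $G^{[k]}=O^kD_k$, where $D_k$ is diagonal with entries $((1+\kappa)/\Sigma_m[k])^{1/2}$. The numbers $\varepsilon_k=\|D_k-I\|$ satisfy $\sum_k\varepsilon_k^2\le C$ and $\max_k\varepsilon_k=o(1)$ w.h.p.

The map from $O^k$ to the row-normalized $G^{[k]}$ is $O(\varepsilon_k)$-close to the identity in $C^1$. The gradient of $\log|\det G^{[k]}|$ with respect to $O^k$ is $O(\varepsilon_k)$. Each $\nabla_kh$ is bounded, and $T[G]-T[O]=O(K^{-1/2})$. Whitening therefore adds $O(\varepsilon_k+K^{-1/2})$ to $e_k$, which preserves (10). ∎

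## Appendix F: Proof of Theorem 4

**Step 1: Change of measure.** Let $\nu$ be Haar measure and $\psi(O)=1-\sum_nO_{nn}^2$, so that $\int\psi\,d\nu=0$. For a large constant $L$, draw the initial values from
$$\mu_0=(1+L\psi/\sqrt K)\,\nu .$$
The density of $\mu_0^{\otimes K}$ has second moment at most $e^{CL^2}$ under $\nu^{\otimes K}$. By Cauchy–Schwarz, an event of probability at least $1/2$ under this initialization has probability at least $e^{-CL^2}/4$ under the original one. We may therefore work with $\mu_0$. Constants below do not depend on $L$, provided $K$ is large in terms of $L$.

Following the usual coupling [16], let $\bar O^k$ have the same initial value as $O^k$ and solve
$$\dot{\bar O}^k=f(\bar O^k,T[\mu_t]),$$
where $\mu_t$ is the law of $\bar O^k(t)$. This equation is well posed because its coefficients are Lipschitz, and the $\bar O^k$ are independent. By uniqueness, $\mu_t$ is invariant under simultaneous permutation of rows and columns. Hence
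$$T[\mu_t]=a_t\mathbf 1\mathbf 1^\top+b_tI .$$

**Step 2: Linearization.** Put $M[\mu]=\int O\circ O\,d\mu$ and $\omega(\mu)=W_1(\mu,\nu)$. The matrix $T_0=T[\nu]$ has equal entries, so $f(\cdot,T_0)=0$. Let $\mathcal Z$ be the space of $3\times3$ matrices with zero row and column sums. It contains all differences of matrices $M[\mu]$. There are $c_2,c_3,c_4>0$ such that
$$T[\mu]-T[\mu']=-c_2(M[\mu]-M[\mu'])+O\big((\omega(\mu)+\omega(\mu'))W_1(\mu,\mu')\big), \tag{12}$$
$$\partial_Tf(O,T_0)[Z]=-c_3\operatorname{grad}\langle Z,O\circ O\rangle, \tag{13}$$
$$\int\|\operatorname{grad}\langle Z,O\circ O\rangle\|^2d\nu=c_4\|Z\|^2\qquad(Z\in\mathcal Z). \tag{14}$$

To obtain (12), subtract the two equations (9). At $(T_0,\nu)$, the derivative in $T$ acts on each row by the same positive definite, permutation-invariant matrix. It is thus a positive scalar on rows with zero sum. At $T_0$, the integrand in (9) is a constant times $O_{nm}^2$.

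Equation (13) follows by differentiation. Equation (14) holds because row and column permutations act irreducibly on $\mathcal Z$ and preserve the nonzero quadratic form on its left side. Set $\Lambda=c_2c_3c_4$.

**Step 3: Leaving the uniform state.** Let $s(t)=\int\psi\,d\mu_t$. Then $s(0)=cL/\sqrt K$, $\omega(\mu_0)\le Cs(0)$, and
$$M[\mu_t]-M[\nu]=-\tfrac s2\big(I-\tfrac13\mathbf 1\mathbf 1^\top\big).$$
By (12)–(14), $\dot s=\Lambda s+O(\omega(\mu_t)^2)$, and each $\bar O^k$ has speed $O(s+\omega(\mu_t)^2)$.

Let $t_1$ be the time at which $s$ reaches a small fixed constant. A continuity argument shows that, until $t_1$, we have $\dot s\ge\Lambda s/2$, each $\bar O^k$ has moved by at most $Cs$, and $\omega(\mu_t)\le Cs$. Hence $\dot s=\Lambda s+O(s^2)$, and
$$s(t)\asymp\frac{Le^{\Lambda t}}{\sqrt K},\qquad b_t\asymp s(t),\qquad \int_0^{t_1}s\,dt\le C,\qquad t_1=O(\log K). \tag{15}$$

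Put $E(t)=d(O,\bar O)$ and $\zeta(t)=\|T[\bar O]-T[\mu_t]\|$. Independence and the residual bound for (9) give $\mathbb E\zeta(t)\le C/\sqrt K$. By Markov's inequality, with probability at least $3/4$,
$$\int_0^\infty e^{-\Lambda t}\zeta(t)\,dt\le C/\sqrt K. \tag{16}$$
The initial empirical law is w.h.p. within $K^{-1/4}$ of $\nu$ in $W_1$, since $O(3)$ has dimension three. Until $t_1$, both empirical laws are therefore within $\varpi=C(s+E+K^{-1/4})$ of $\nu$.

We now compare the two velocities. Changing $\bar O^k$ to $O^k$ at fixed $T$ contributes $O(\varpi E)$ in root mean square, because $f(\cdot,T_0)=0$.

Let $\mathcal G$ be the differential of $O\mapsto K^{-1}\sum_kO^k\circ O^k$ at $\bar O$, for the root mean square norm, composed with the tangent projection. By (12) and (13), changing $T[\bar O]$ to $T[O]$ contributes
$$c_2c_3\,\mathcal G^*\mathcal G(O-\bar O)+O(\varpi E).$$
The range of $\mathcal G$ lies in $\mathcal Z$, so (14) gives $\|\mathcal G\|_{\rm S}^2\le c_4+C\varpi$. With Lemma 3, we obtain
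$$\dot E\le(\Lambda+C\varpi)E+C(\zeta+K^{-1/2}),\qquad E(0)=0 .$$
As long as $E\le s$, the integral of $\varpi$ is bounded by (15). Grönwall's inequality and (16) then give $E\le Ce^{\Lambda t}/\sqrt K\le Cs/L$. For $L$ large, the condition $E\le s$ therefore persists, and
$$E(t_1)\le C/L. \tag{17}$$

**Step 4: Approaching the two 3-cycles.** The quantity $\mathcal F(T[\mu_t],\mu_t)$ has derivative $-\int\|f\|^2d\mu_t\le0$. The value $\mathcal F(a\mathbf 1\mathbf 1^\top,\mu)$ does not depend on $\mu$. Call its minimum over $a$, attained at $T_0$, $\mathcal F_0$.

By (15) and strong convexity, $\mathcal F(T[\mu_{t_1}],\mu_{t_1})\le\mathcal F_0-c$. At all times, $\mathcal F(T[\mu_t],\mu_t)\ge\mathcal F_0-C|b_t|$. By continuity, $b_t\ge c>0$ for all $t\ge t_1$.

Represent $\pm\bar O^k\in SO(3)$ by a unit quaternion, and let $u_0,\dots,u_3$ be its squared coordinates. The diagonal entries are $\pm(2u_0+2u_n-1)$, and
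$$\sum_n\bar O_{nn}^2=4\sum_i(u_i-\tfrac14)^2 .$$
The flow becomes the replicator equation $\dot u_i=-cu_i(\partial_i\varphi-\sum_ju_j\partial_j\varphi)$. Its classical Lyapunov function [17] satisfies
$$\frac d{dt}\sum_i\log u_i=4c\sum_n\frac{\kappa b_t\bar O_{nn}^2}{1+\kappa a_t+\kappa b_t\bar O_{nn}^2}.$$
Thus $\prod_iu_i$ never decreases. After $t_1$, $u$ converges exponentially to $(\frac14,\frac14,\frac14,\frac14)$, uniformly over initial values with $\prod_iu_i$ bounded below.

Almost surely, then, $\bar O^k$ converges to an orthogonal matrix $\Pi^k$ with zero diagonal, that is, to a signed 3-cycle. By symmetry, each of the two 3-cycles has probability $1/2$. The $\Pi^k$ are independent of one another and of the $Q_m$.

Given $\delta>0$, there is therefore $t_2$, independent of $K$ and $L$, such that $d(\bar O,\Pi)\le\delta/2$ at time $t_3=t_1+t_2$ w.h.p. On $[t_1,t_3]$ we have $\dot E\le C(E+\zeta+K^{-1/2})$. By (15)–(17), $E(t_3)\le C(t_2)/L$. Choose $L$ large enough that
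$$d(O(t_3),\Pi)\le\delta .$$

**Step 5: Trapping.** For the equal mixture of the two 3-cycles, the solution $T^*$ of (9) has diagonal entries one and equal, smaller entries elsewhere. Every signed 3-cycle is a nondegenerate minimizer of $\varphi_{T^*}$, and a critical point of every $\varphi_T$. Hence there are $r,c_5>0$ such that, for $T$ near $T^*$ and $\|O^k-\Pi^k\|\le r$,
$$\langle f(O^k,T),O^k-\Pi^k\rangle\le-c_5\|O^k-\Pi^k\|^2. \tag{18}$$

Let $\mathcal K$ be the set of $k$ with $\|O^k(t_3)-\Pi^k\|\le r/2$. Its complement has at most $4\delta^2K/r^2$ elements. Follow the flow from $t_3$ as long as
$$d(O,\Pi)\le\sqrt\delta,\qquad \max_{k\in\mathcal K}\|O^k-\Pi^k\|\le r. \tag{19}$$
Since $T[\Pi]\to T^*$, inequality (18) applies for small $\delta$.

By the first bound in (10), $y=(\sum_{k\in\mathcal K}\|O^k-\Pi^k\|^2)^{1/2}$ satisfies $\dot y\le-c_5y+C$. So $y\le\delta\sqrt K$ for large $K$, and $d(O,\Pi)\le C\delta<\sqrt\delta$. By the second bound, $\|e_k\|<c_5r/2$ for small $\delta$ and large $K$. No index in $\mathcal K$ can therefore reach distance $r$.

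Neither condition in (19) can fail, so $d(O(t),\Pi)\le C\delta$ for all $t\ge t_3$. The jISI of $\Pi$ tends to $1/2$, and that of $O(t)$ differs from it by $O(\delta)$. The events used have joint probability at least $3/4-o(1)$. Taking $\delta$ small in terms of $\delta_0$ and applying Step 1 completes the proof. ∎
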